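# The Exact Approximation Threshold of Euclidean Clustering with a Few Labeled Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diameter of a partition is the largest distance inside a cluster, its split is the smallest distance between clusters, and its RSD is the ratio of split to diameter. Given a few labeled instances, the algorithm NNC of Yang et al. is optimal when the best RSD exceeds one, and is always within a factor 2 of the least diameter. We determine what polynomial time can achieve for the remaining Euclidean data. First, every ratio below 2 is NP-hard, for both diameter and RSD. This holds in the plane, with one labeled instance per class and the best RSD arbitrarily close to one. Second, if every labeled set has radius at least $r$ times the optimal diameter, the threshold is exactly $2\sqrt{1-r^2}$, over the whole possible range of $r$. Third, for $k$ clusters and any fixed ratio strictly between $\sqrt2$ and $2$ for the diameter, $\Theta(k)$ further labels are sufficient and, under the Exponential Time Hypothesis, necessary.

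## 1. Introduction

Minimizing the largest cluster diameter is one of the oldest clustering criteria. Gonzalez [1] and Hochbaum and Shmoys [2] gave 2-approximation algorithms, and the factor 2 is optimal in general metric spaces unless P = NP. Wang and Chen [3] obtained the same factor for maximizing the RSD.

Euclidean data are less well understood. For the unsupervised diameter problem, Gonzalez proved hardness below $\sqrt3$. Feder and Greene [4] raised this to $2\cos10^\circ\approx1.969$, and reached 2 for the $\ell_1$ and $\ell_\infty$ norms. Fleischmann et al. [5] describe the remaining Euclidean gap as open for decades. For a fixed number $k\ge3$ of clusters they proved hardness at 1.304, while the ratio $\sqrt2+\varepsilon$ is achievable [6].

Yang et al. [7] studied both criteria when every class has a few labeled instances. Their nearest neighbor-based algorithm NNC is optimal on *well-clusterable* data, whose best RSD exceeds one, and is a 2-approximation for the diameter on all data. They call well-clusterability unrealistic, and close by suggesting that the supervision could be used more elaborately. The suggestion is plausible. Their data are Euclidean, but their analysis uses only the triangle inequality, and NNC classifies each unlabeled instance without looking at the others. Can an efficient algorithm guarantee more?

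We show that it cannot, unless P = NP. Let $r\in[0,1/\sqrt2)$ be a lower bound on the radius of every labeled set, relative to the optimal diameter. The thresholds for the diameter are as follows.

| Setting | Best polynomial-time ratio |
|---|---|
| Best RSD $>1$ | 1, by [7] |
| Best RSD $\ge1-\delta$, for any fixed $\delta>0$ | 2, already in the plane |
| The same, with relative radius at least $r$ | $2\sqrt{1-r^2}$ |

NNC attains every entry. The same thresholds hold for the RSD criterion, where a variant of NNC attains them. To our knowledge, no lower bound matching the factor 2 was known for the Euclidean diameter criterion, with or without labeled instances. Our proof needs the labels, so it does not close the unsupervised gap.

The reduction transmits truth values along chains of evenly spaced points, a standard device [4, 8]. The difficulty is to make two chains meet. Two unit steps span a distance near 2 only if they are nearly collinear; the constant of Feder and Greene corresponds to a bend of $20^\circ$. Our new ingredient is a *funnel*, in which two chains share their labeled instances and merge over many steps, each bent arbitrarily little. Some limiting construction is necessary, since a gap of exactly 2 can be decided by matching (Proposition 13).

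Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 the matching lower bounds. Section 5 studies additional labels, and Section 6 concludes.

## 2. Notations and Preliminary

We use the following notations.

- $X$: a set of $n$ instances with rational coordinates.
- $d(x,y)$: the Euclidean distance.
- $S_1,\dots,S_k$: disjoint nonempty labeled subsets of $X$, where $2\le k<n$ and $k$ is part of the input.
- $d\mathrm{Max}(x,S)=\max_{y\in S}d(x,y)$.
- $R_i$: the radius of the smallest ball containing $S_i$, and $R=\min_iR_i$.

*Definition 1.* A partition $P=\{C_1,\dots,C_k\}$ of $X$ is *feasible* if $S_i\subseteq C_i$ for all $i$. Its diameter $d(P)$ is the largest distance between instances of one cluster. Its split $s(P)$ is the smallest distance between instances of different clusters.

*Definition 2.* The *min-max diameter problem* minimizes $d(P)$ over feasible partitions, and its optimum is $d_{\rm opt}$. The *max-RSD problem* maximizes $s(P)/d(P)$ over feasible partitions, and its optimum is $\mathrm{RSD}_{\rm opt}$. A solution has *ratio* $a$ if its value is within a factor $a$ of the optimum.

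*Definition 3.* An input of either problem has *spread at least $r$* if $R\ge r\,d(P^*)$ for some optimal partition $P^*$ of that problem.

Every input has spread at least 0. By Jung's theorem, no input has spread $1/\sqrt2$ or more.

If a random point $y$ has mean $c$ and variance $V=\mathbb E\,d(y,c)^2$, then every point $x$ satisfies

$$\mathbb E\,d(x,y)^2=d(x,c)^2+V.\tag{1}$$

## 3. Arbitrary Data: What the Labels Guarantee

### 3.1. The Min-Max Diameter Problem

NNC puts each unlabeled $x$ into a cluster $i$ minimizing $d\mathrm{Max}(x,S_i)$. A standard property of enclosing balls, also used in [6], sharpens its analysis.

**Theorem 4.** *Let $P^*$ be feasible, and let $D=d(P^*)$. The partition $P$ returned by NNC satisfies $d(P)\le2\sqrt{D^2-R^2}$.*

*Proof.* Every instance is within $D$ of all labeled instances of its cluster in $P^*$. Hence $P=\{C_1,\dots,C_k\}$ satisfies

$$d\mathrm{Max}(x,S_i)\le D\quad\text{for all }i\text{ and }x\in C_i.\tag{2}$$

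The center $c_i$ of the smallest ball containing $S_i$ is a convex combination of points of $S_i$ on its boundary. This combination is a distribution with mean $c_i$ and variance $R_i^2$. By (1) and (2), $d(x,c_i)^2\le D^2-R_i^2$ for every $x\in C_i$. □

### 3.2. The Max-RSD Problem

To protect the split, we first merge close instances, as Wang and Chen [3] do in the unsupervised case.

> **Algorithm 1: GNNC (grouped NNC)**
>
> **Input:** $X$ and $S_1,\dots,S_k$.
>
> For each distance $\tau$ between two instances:
> 1. Form the components of the graph joining instances at distance less than $\tau$.
> 2. If a component meets two labeled sets, skip $\tau$.
> 3. Put each component meeting $S_i$ into cluster $i$.
> 4. Put each other component $G$ into a cluster $i$ minimizing $\max_{x\in G}d\mathrm{Max}(x,S_i)$.
>
> **Return** the partition with the largest RSD.

**Theorem 5.** *GNNC runs in polynomial time, and has ratio $2\sqrt{1-r^2}$ for the max-RSD problem on inputs of spread at least $r$.*

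*Proof.* Take $P^*$ from Definition 3, and let $D=d(P^*)$ and $\tau=s(P^*)$. Each component lies inside a cluster of $P^*$. So $\tau$ is not skipped, and the resulting partition $P$ satisfies (2). As in Theorem 4, $d(P)\le2D\sqrt{1-r^2}$. No component is divided, so $s(P)\ge\tau$. □

## 4. The Matching Lower Bounds

### 4.1. Formulas and Drawings

*Definition 6.* A CNF formula is *simple* if each clause has at most three literals, on distinct variables, and each variable occurs exactly three times: twice as its *major* literal and once as the opposite, *minor* literal. Its *incidence graph* joins each variable to the clauses containing it.

Satisfiability of simple formulas with planar incidence graphs is NP-complete [9].

*Definition 7.* A *drawing* of a simple formula places the vertices of its incidence graph at distinct points of an integer lattice. It represents the edges by paths of axis-parallel unit edges, disjoint except at common ends. At each variable, the two paths of the major literal must leave in opposite directions.

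**Lemma 8.** *In polynomial time one can compute:*

*(a) a drawing in $\mathbb Z^2$, if the incidence graph is planar;*

*(b) a drawing with $O(N)$ unit edges in dimension $O(N)$, for any simple formula with $N$ variables.*

*Proof.* (a) A planar graph of maximum degree at most four has a planar rectilinear grid embedding of polynomial size, computable in polynomial time [10]. Scale it by 3.

Suppose that the major paths at a variable are perpendicular. Choose coordinates so that the variable is at the origin, these paths leave east and north, and south is unused. Replace the edge from $(0,0)$ to $(1,0)$ by the path $(0,0),(0,-1),(1,-1),(1,0)$. By the scaling, the new points were unused and the changes at different variables are disjoint.

(b) Take a basis vector $e_z$ for every vertex or edge $z$ of the incidence graph, and two more basis vectors $a,b$. Place vertex $v$ at $e_v$. At each vertex give its edges distinct directions from $\{a,-a,b\}$, using $a,-a$ for the major edges at a variable.

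Draw an edge $f=vw$, with directions $u$ at $v$ and $u'$ at $w$, as

$$e_v,\ \ e_v+u,\ \ e_v+u+e_f,\ \ e_v+e_f,\ \ e_f,\ \ e_w+e_f,\ \ e_w+u'+e_f,\ \ e_w+u',\ \ e_w.$$

Each interior point determines $f$, so the paths are internally disjoint. □

### 4.2. Funnels and Wires

Fix $r\in[0,1/\sqrt2)$ and an integer $m\ge10$. Define

$$\rho=\sqrt{1-r^2},\qquad \lambda=1-\frac1m,\qquad \alpha=\arcsin\frac1{2\rho}\in\Big[\frac\pi6,\frac\pi4\Big).\tag{3}$$

The main case is $r=0$, where $\rho=1$ and $\alpha=30^\circ$.

Scale a drawing by $6m$. We place two kinds of points along it: *seeds*, which will carry labels, and *clients*, which will not.

**Funnels.** At each variable, use coordinates in the plane of its three first edges. The variable is the origin, the major paths leave north and south, and the minor path leaves east. For $0\le j\le m$ let $\alpha_j=\alpha(1-j/m)$, and set

$$t_0=0,\qquad t_j=t_{j-1}+\cos\alpha_{j-1}+\cos\alpha_j.$$

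The funnel consists of the clients and seeds

$$y_j^\pm=(t_j,\ \pm\sin\alpha_j)\quad(0\le j\le m),\qquad p_j=(t_{j-1}+\cos\alpha_{j-1},\ 0)\quad(1\le j\le m).\tag{4}$$

Here $y_m^+=y_m^-$ is a single point $y_m$. The points $y_0^+,y_0^-,y_m$ are the *ports*. For $j<m$, the points $y_j^+$ and $y_j^-$ are *twins*.

The seed $p_j$ is *adjacent* to $y_{j-1}^\pm$ and $y_j^\pm$. The pairs $\{y_{j-1}^+,y_j^-\}$ and $\{y_{j-1}^-,y_j^+\}$ are *opposite at* $p_j$.

**Wires.** Each scaled unit edge of the drawing gives a segment. If it ends at a variable, shorten it to end at the corresponding port. Since $t_m\le2m$, its length $L$ is at least $4m$.

Divide the segment into $2\lceil L/2\rceil$ equal steps, whose length lies in $[\lambda,1]$. The division points are alternately clients and seeds, with clients at both ends. Coinciding ends are identified. Each wire seed is *adjacent* to its two neighbors, and these are *opposite at* it.

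Every clause is now a client adjacent to one seed on each of its paths. Every other client is adjacent to exactly two seeds.

**Lemma 9.** *The configuration has the following properties.*

*(a) An adjacent client and seed are at a distance in $[\lambda,1]$.*

*(b) Opposite clients are at distance at least $2\lambda$. Twins are at distance at most $2\sin\alpha$.*

*(c) A nonadjacent client and seed are at distance at least $\lambda\sqrt{1+4\cos^2\alpha}$.*

*(d) Two seeds are at distance at least $2\lambda\sin\alpha$. So are two clients, unless they are twins $y_j^\pm$ with $j\ge1$.*

*Proof.* Parts (a) and (b) are immediate on wires. In a funnel, adjacent points are at distance 1 and twins at distance $2\sin\alpha_j$. Opposite clients are at distance

$$\sqrt{(\cos\alpha_{j-1}+\cos\alpha_j)^2+(\sin\alpha_{j-1}+\sin\alpha_j)^2}=2\cos\frac{\alpha}{2m}\ge2\lambda.$$

By (3), a distance of $2\lambda$ suffices for (c), and $\sqrt2\lambda$ suffices for (d). We go through the pairs.

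*Two points of one wire.* A nonadjacent client and seed are at least three steps apart. Points of the same kind are at least two steps apart.

*Points of different wires.* If their lattice edges have no common end, they are at least $6m$ apart. Otherwise they lie on rays from a common end $o$, at an angle of at least $90^\circ$. A pair involving a client at $o$ lies in a single wire, and ports are treated with the funnels below. All other clients are at least $2\lambda$ from $o$, and seeds are at least $\lambda$ from $o$. This gives $\sqrt5\lambda$ for (c) and $\sqrt2\lambda$ for (d).

*Two points of one funnel.* Consecutive horizontal gaps are at least $\cos\alpha>1/\sqrt2$. A nonadjacent client and seed are three or more gaps apart, hence at distance more than 2. Two seeds, or clients with different indices, are two or more gaps apart. The twins $y_0^\pm$ are at distance exactly $2\sin\alpha$.

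*A funnel point and a point outside that funnel.* The funnel lies within $2m+1$ of its variable, so it is more than 2 away from everything except its own three wires. It also lies in the rectangle $[0,t_m]\times[-\sin\alpha,\sin\alpha]$, which these wires leave perpendicularly. Thus only the first seed of each wire can be closer than $2\lambda$.

The first eastern seed is at least $1+\lambda$ from every funnel point except its adjacent port. For the first northern seed, the distances are:

- at least $\sin\alpha+\lambda\ge2\lambda\sin\alpha$ to each $p_j$;
- at least $2\sin\alpha+\lambda\ge2\lambda$ to $y_0^-$;
- at least $\sqrt{4\cos^2\alpha+\lambda^2}$ to each $y_j^\pm$ with $j\ge1$.

These bounds suffice. The southern seed is symmetric. □

### 4.3. The Reduction

Choose an integer $h\ge0$ with $r^2\le h/(2h+2)$, taking $h=0$ when $r=0$. Let $W\subset\mathbb R^h$ be the vertex set of a regular simplex with center 0 and circumradius $r$. For $h\ge1$ its edge length is $r\sqrt{2(h+1)/h}\le1$. For $h=0$ it is one point.

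Replace each client $x$ by the unlabeled instance $(\rho x,0)$. Replace each seed $p$ by the labeled set $\{(\rho p,w):w\in W\}$, with a class of its own. We keep the names client and seed. For $r=0$ this leaves the configuration unchanged.

Using $\rho^2+r^2=1$ and $2\rho\sin\alpha=1$, we have

$$\rho^2(1+4\cos^2\alpha)+r^2=4\rho^2.$$

Lemma 9 therefore gives the following distances.

| Pair of instances | Distance |
|---|---|
| A client and a labeled instance of an adjacent seed | in $[\lambda,1]$ |
| Twins, or two labeled instances of one seed | at most 1 |
| Opposite clients | at least $2\lambda\rho$ |
| A client and a labeled instance of a nonadjacent seed | at least $2\lambda\rho$ |
| Labeled instances of different seeds | at least $\lambda$ |
| Two clients, other than twins $y_j^\pm$ with $j\ge1$ | at least $\lambda$ |

**Lemma 10.** *In this input, $R=r$ and every feasible partition has split at most 1. Moreover:*

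*(a) if the formula is satisfiable, some feasible $P$ has $d(P)\le1$ and $s(P)\ge\lambda$;*

*(b) if some feasible $P$ has $d(P)<2\lambda\rho$, the formula is satisfiable.*

*Proof.* The equality $R=r$ is the choice of $W$. A client adjacent to two seeds is separated from at least one of them, so the split is at most 1.

Each occurrence of a literal corresponds to an alternating path

$$z_0,\ q_1,\ z_1,\ \dots,\ q_\ell,\ z_\ell$$

of clients $z_i$ and seeds $q_i$, from a port $z_0$ to a clause $z_\ell$.

(a) Fix a satisfying assignment. If the major literal of a variable is true, give $y_{j-1}^\pm$ to $p_j$ for all $j$. Otherwise give $y_j^\pm$ to $p_j$ for all $j$. In either case, the only funnel clients left over are the ports of false literals.

On the path of a false literal, give $z_{i-1}$ to $q_i$ for $1\le i\le\ell$. On the path of a true literal, give $z_i$ to $q_i$ for $1\le i<\ell$. Finally, give each clause to the last seed on the path of one of its true literals.

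Each seed has received at most one adjacent client or one adjacent pair of twins. Twins with $j\ge1$ are never separated. The table gives $d(P)\le1$ and $s(P)\ge\lambda$.

(b) By the table, each client is in the cluster of an adjacent seed, and no seed has two clients opposite at it.

Each clause $z_\ell$ is with the last seed $q_\ell$ of one of its paths. Call the literal of this path *selected*. Then $z_{\ell-1}$ is not with $q_\ell$, so it is with $q_{\ell-1}$. Continuing backwards, the port $z_0$ is not with $q_1$. It is therefore with its funnel seed.

Suppose that both literals of a variable are selected. Then $y_m$ is with $p_m$, and one of $y_0^\pm$ is with $p_1$. If $j<m$ and $y_{j-1}^\sigma$ is with $p_j$, its opposite $y_j^{-\sigma}$ must be with $p_{j+1}$. By induction, one of $y_{m-1}^\pm$ is with $p_m$. This client is opposite to $y_m$ at $p_m$, a contradiction.

So all selected literals can be made true, and they satisfy every clause. □

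**Theorem 11.** *Fix a rational $r\in[0,1/\sqrt2)$, an integer $h$ as above, and $\varepsilon>0$. Consider inputs in $\mathbb R^{2+h}$ with $h+1$ labeled instances per class, with $R\ge r-\varepsilon$, and with $s(P)\le1+\varepsilon$ for every feasible $P$. It is NP-hard to distinguish the following cases:*

*(i) some feasible $P$ has $d(P)\le1+\varepsilon$ and $s(P)\ge1-\varepsilon$;*

*(ii) every feasible $P$ has $d(P)\ge2\sqrt{1-r^2}-\varepsilon$.*

*Proof.* Take a simple formula with a planar incidence graph. Apply Lemmas 8(a) and 10 with $m\ge\max\{10,4/\varepsilon\}$. Each unit edge contributes $O(m(h+1))$ instances, so the size is polynomial.

Round the instances to distinct rational points, moving each by at most $\varepsilon/4$. Every distance changes by at most $\varepsilon/2$, and $R$ by at most $\varepsilon/4$. Since $2\lambda\rho\ge2\rho-\varepsilon/2$ and $\lambda\ge1-\varepsilon/4$, satisfiable formulas give (i) and unsatisfiable formulas give (ii). □

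### 4.4. The Threshold

**Theorem 12 (main theorem).** *Fix $r\in[0,1/\sqrt2)$. On Euclidean inputs of spread at least $r$, the min-max diameter and max-RSD problems both have polynomial-time algorithms of ratio $2\sqrt{1-r^2}$.*

*Unless P = NP, neither has a polynomial-time algorithm of any smaller constant ratio, even when $\mathrm{RSD}_{\rm opt}\ge1-\delta$ for a fixed $\delta>0$. The lower bound holds:*

- *in the plane, with one labeled instance per class, if $r=0$;*
- *in $\mathbb R^3$, with two labeled instances per class, if $0<r<1/2$;*
- *in a dimension depending only on $r$, otherwise.*

*Proof.* The algorithms are those of Theorems 4 and 5.

Suppose that a ratio $a<2\sqrt{1-r^2}$ is achievable. If $r=0$, put $r'=0$ and $h=0$. Otherwise take the least $h$ with $r^2<h/(2h+2)$, and a rational $r'>r$ so close to $r$ that

$$r'^2\le\frac{h}{2h+2}\qquad\text{and}\qquad a<2\sqrt{1-r'^2}.$$

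Write $T=2\sqrt{1-r'^2}$, and apply Theorem 11 with $r'$ and a small $\varepsilon$.

In case (i), $\mathrm{RSD}_{\rm opt}\ge(1-\varepsilon)/(1+\varepsilon)$. Since every split is at most $1+\varepsilon$, an optimal partition for either problem has diameter at most $(1+\varepsilon)^2/(1-\varepsilon)$. For small $\varepsilon$, the input thus has spread at least $r$ and $\mathrm{RSD}_{\rm opt}\ge1-\delta$.

Depending on the problem, the algorithm then returns a partition with

$$d(P)\le a(1+\varepsilon)<T-\varepsilon
\qquad\text{or}\qquad
\frac{s(P)}{d(P)}\ge\frac{1-\varepsilon}{a(1+\varepsilon)}>\frac{1+\varepsilon}{T-\varepsilon},$$

again for small $\varepsilon$. No such partition exists in case (ii). Running the algorithm up to its time bound and checking the output distinguishes the cases. □

The next result explains why the funnel has to grow as $\varepsilon$ decreases.

**Proposition 13.** *With one labeled instance per class, a feasible $P$ with $d(P)<2d_{\rm opt}$ can be found in polynomial time, in any dimension.*

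*Proof.* Let $S_i=\{p_i\}$, and let $D$ be a distance between two instances. For each $i$, divide the unlabeled instances within $D$ of $p_i$ into *slots*. An antipodal pair on the sphere of radius $D$ about $p_i$ forms one slot, and each other instance forms its own.

Seek a matching of all unlabeled instances to distinct slots containing them. For $D=d_{\rm opt}$, an optimal partition provides one. Take the least $D$ that admits a matching, and cluster accordingly. Each cluster lies in a ball of radius $D$ and contains no antipodal pair, so its diameter is less than $2D\le2d_{\rm opt}$. □

## 5. The Value of Further Labels

We now let the algorithm *query* an instance and learn its cluster in a fixed feasible partition $P^*$ of minimum diameter. The guarantee must hold for every such $P^*$. This is the labeled form of the query model of Ashtiani et al. [11].

### 5.1. The Upper Bound

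Algorithm 2 queries farthest points. It follows the oracle method of Bădoiu et al. [6], with Frank–Wolfe updates as in [12]. We include its short analysis to match the lower bound of Section 5.2.

> **Algorithm 2: AFPC (active farthest-point clustering)**
>
> **Input:** $X$, $S_1,\dots,S_k$, and an integer $t\ge1$.
>
> For each $i$, choose a center $c_i\in S_i$ and set $n_i=1$. Repeat $(t-1)k+1$ times:
> 1. Form $P$ by putting each $S_i$ into cluster $i$ and each other instance with its nearest center.
> 2. Let $x$ be an instance farthest from the center of its cluster. Record $P$ and this distance.
> 3. Except in the last round, query the label $j$ of $x$. Set $c_j\leftarrow c_j+\frac{2}{n_j+3}(x-c_j)$, and increase $n_j$ by one.
>
> **Return** the partition with the smallest recorded distance.

**Theorem 14.** *In any dimension, AFPC uses at most $(t-1)k$ queries and returns a feasible $P$ with*

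$$d(P)\le\sqrt{\frac{2(t+3)}{t+1}}\;d_{\rm opt}.$$

*Proof.* Let $\Delta$ be the smallest recorded distance, so that $d(P)\le2\Delta$. In every round, $d(x,c_j)\ge\Delta$ for the true label $j$ of $x$.

Each update mixes a distribution on the $j$th cluster of $P^*$, with mean $c_j$, with a point mass at $x$. Let $V_u$ be its variance when $n_j=u$, and let $\beta=2/(u+3)$. Then $V_1=0$ and

$$V_{u+1}=(1-\beta)\big(V_u+\beta\,d(x,c_j)^2\big).$$

Since $(u+1)^2/(u+3)^2\ge u/(u+4)$, induction gives $V_u\ge\Delta^2(u-1)/(u+3)$.

Some $j$ is the true label of $x$ in at least $t$ rounds. In the $t$th of these, $n_j=t$, and (1) gives

$$d_{\rm opt}^2\ge d(x,c_j)^2+V_t\ge\frac{2t+2}{t+3}\,\Delta^2.\qquad\square$$

Thus $k$ queries give a ratio below 1.826, and $O(k/\varepsilon)$ queries give $\sqrt2+\varepsilon$.

### 5.2. The Lower Bound

We use two published results about 3SAT.

- The Exponential Time Hypothesis (ETH) implies that, for some $\kappa>0$, formulas with $M$ clauses cannot be decided in time $O(2^{\kappa M})$ [13].
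- For formulas in which every variable occurs five times, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates a fixed positive fraction of the clauses [14].

Both transfer to simple formulas by Tovey's replacement [15]. First repeatedly remove variables that occur once, together with their clauses. Then give each occurrence its own variable, and join the copies of each original variable by a cycle of implications. The size grows linearly. In the five-occurrence case, an assignment violating $v$ new clauses yields one violating at most $5v$ original clauses.

The proof of (a) below enumerates oracle answers, as Ailon et al. [16] did for $k$-means.

**Theorem 15.** *Consider the Euclidean min-max diameter problem in unrestricted dimension, with one labeled instance per class.*

*(a) Under ETH, there is $c>0$ such that, for every fixed $\varepsilon\in(0,1)$, no deterministic polynomial-time algorithm achieves ratio $2-\varepsilon$ with at most $c\varepsilon k$ queries.*

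*(b) There is $c'>0$ such that, for every fixed $\varepsilon\in(0,1)$, achieving diameter $(2-\varepsilon)d_{\rm opt}$ is NP-hard even if $c'\varepsilon k$ additional unlabeled clusters are allowed.*

*Proof.* Take a simple formula with $N$ variables. Use the drawing of Lemma 8(b), with $r=0$ and $m=\lceil10/\varepsilon\rceil$. Then $k\le KN/\varepsilon$ for an absolute constant $K$.

Round so that distances change by at most $1/m$. Call a partition *good* if it keeps the seeds apart and has diameter less than $2-3/m$. Before rounding, its diameter is less than $2\lambda$. For a satisfiable formula,

$$(2-\varepsilon)d_{\rm opt}\le(2-\varepsilon)(1+1/m)<2-3/m,$$

so the algorithm in either part returns a good partition.

(a) If the formula is satisfiable, $P^*$ puts each client with one of its at most three adjacent seeds. Simulate the algorithm on all such sequences of answers, within its time and query bounds. Accept if some run returns a good feasible partition.

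By Lemma 10 this decides satisfiability. There are at most $3^{c\varepsilon k}\le3^{cKN}$ runs, which contradicts ETH for a small $c$ independent of $\varepsilon$.

(b) Consider a good partition. Mark a variable if an additional cluster meets its funnel or one of its three paths.

An additional cluster has diameter less than 2, so it lies within $3m+3$ of a scaled lattice point $o$. It can therefore meet only the wires and funnels on the at most three drawn edges at $o$. So it marks at most three variables, which occur in at most nine clauses.

The proof of Lemma 10(b) applies unchanged to the clauses with no marked variable, and satisfies all of them. Hence some assignment violates at most $9c'\varepsilon k\le9c'KN$ clauses. For small $c'$, finding a good partition distinguishes the two cases of the gap problem. □

By Theorems 14 and 15(a), under ETH, the number of queries needed in polynomial time is $\Theta(k)$ for every fixed ratio strictly between $\sqrt2$ and 2.

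## 6. Conclusion

We determined the approximation thresholds of the semisupervised min-max diameter and max-RSD problems in Euclidean space. Both are solved exactly when the best RSD exceeds one. Arbitrarily close below that value, the threshold is 2, or $2\sqrt{1-r^2}$ for labels of spread $r$. In the worst case, then, no efficient use of the unlabeled data improves on the diameter guarantee of NNC unless P = NP. Labels that are spread out, or chosen adaptively, do improve it.

Two questions remain. First, we do not know whether $\delta k$ queries give a ratio below 2, in all dimensions, for every $\delta>0$. Second, the unsupervised gap between 1.969 and 2 is untouched. Consecutive seeds of a funnel are only $2\cos\alpha_j$ apart, and without their labels they could share a cluster.
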